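\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Waiting in\\ Precedence-Constrained Arborescences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Precedence-Constrained Minimum-Cost Arborescence problem with Waiting Times, a flow spreads from a root along a spanning arborescence and must reach given pairs of vertices in a given order. Both travel and waiting are paid for. We ask how expensive waiting can be when the travel times form a metric on $n$ vertices. We show that it multiplies the optimal cost by $\Theta(n/\log^2 n)$ in the worst case. The lower bound is attained by points on a line. The upper bound comes from a polynomial-time algorithm whose solution costs $O(n/\log^2 n)$ times a minimum spanning tree. The problem was known to be {\sc NP}-hard. We prove that even on a line it is {\sc NP}-hard to approximate within $n^{1-\varepsilon}$, and that the Exponential Time Hypothesis rules out the ratio $n/\log^{5+\varepsilon}n$. We also show that two published mixed integer linear programming models have worst-case integrality gap $\Theta(n/\log^2 n)$ on metric instances.
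\end{abstract}

\section{Introduction}
\label{sec-intro}

Given a directed graph with $n$ vertices, arc costs $c_{ij}$ and a root $r$, the \textit{Minimum-Cost Arborescence problem} asks for a cheapest set of $n-1$ arcs through which every vertex can be reached from $r$. Chu and Liu \cite{chu} and Edmonds \cite{edmonds} solved it in polynomial time. For symmetric costs its optimum is the cost of a minimum spanning tree, which we denote by $\mst$.

Several related problems bring an order or a clock into the construction of the tree. In the \textit{Online Steiner Tree problem}, the points of a metric space must be connected in their order of arrival. Imase and Waxman \cite{imase} showed that joining each point to the nearest earlier one costs $O(\log n)\cdot\mst$. The \textit{Sequential Ordering Problem} \cite{escudero} asks for a cheapest Hamiltonian path that respects a partial order. Charikar et al.\ \cite{charikar} studied the hardness of approximating such routes in simple metric spaces. The \textit{Rectilinear Steiner Arborescence problem} connects points of the plane to the origin by monotone paths, and has a 2-approximation \cite{rao}. If one axis is read as time, problems of this type describe the delivery of content to requests on a line \cite{kantor}. There the request times are part of the input, and the tree may branch at any place and time.

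The \textit{Precedence-Constrained Minimum-Cost Arborescence problem} (PCMCA) is due to Dell'Amico, Jamal and Montemanni \cite{djm21}. Its input includes a set $R$ of ordered pairs of vertices, and $(s,t)\in R$ forbids $t$ to be an ancestor of $s$. Chou, Dell'Amico, Jamal and Montemanni \cite{chou} introduced the version \textit{with Waiting Times} (PCMCA-WT). Here costs are travel times, a flow leaves the root at time $0$, and $(s,t)\in R$ forbids the flow to enter $t$ earlier than $s$, even when the two lie on different branches. The flow may wait before entering a vertex, and every wait is added to the objective. They proved both problems {\sc NP}-hard, the second by a reduction from the Rectilinear Steiner Arborescence problem. They also gave mixed integer linear programming (MILP) models, found the PCMCA-WT much harder to solve in practice, and called for better formulations. Later work developed a branch-and-bound algorithm for the PCMCA \cite{djm-bb}, and constraint programming and compact models for the PCMCA-WT \cite{djm-cp,djm-compact}. We know of no earlier result on the approximability of the PCMCA-WT.

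We study the ratio between the optima of the PCMCA-WT and the PCMCA on the same instance, which we call the \textit{price of waiting}. For asymmetric costs it is easily made large. Take vertices $r,s,t_1,\dots,t_{n-2}$, give cost $0$ to the arcs $(r,t_i)$ and cost $1$ to all others, and let $s$ precede every $t_i$. The two optima are $1$ and $n-1$, because each $t_i$ pays separately. This example needs many vertices that are close to the root and far from each other. In a metric, one vertex can wait on behalf of its neighbors and then pass the flow on. One might therefore expect a small price, perhaps logarithmic as in \cite{imase}. It turns out that a metric saves a factor of order $\log^2 n$, and no more.

Our contributions are the following.
\begin{enumerate}
\item There are instances on a line whose price of waiting is $\Omega(n/\log^2 n)$ (Theorem \ref{thm-lower}).
\item On a line, the PCMCA-WT is {\sc NP}-hard to approximate within $n^{1-\varepsilon}$. Under the Exponential Time Hypothesis it cannot be approximated within $n/\log^{5+\varepsilon}n$ (Theorem \ref{thm-hard}).
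\item In every metric, a solution of cost $O(n/\log^2 n)\cdot\mst$ can be found in polynomial time (Theorem \ref{thm-upper}). This matches the first result.
\item On metric instances, the Distance-Accumulation and Multi-Commodity Flow models of \cite{chou} have worst-case integrality gap $\Theta(n/\log^2 n)$ (Theorem \ref{thm-gap}).
\end{enumerate}

Section \ref{sec-problem} defines the metric problem and proves the lower bound and the hardness results. Section \ref{sec-alg} presents the algorithm. Section \ref{sec-lp} treats the MILP models, and Section \ref{sec-concl} concludes. Logarithms are to base $2$.

\section{The Metric Problem with Waiting Times}
\label{sec-problem}

A \textit{metric instance} consists of a set $V$ of $n$ vertices, a root $r\in V$, symmetric costs $c_{ij}\ge0$ that satisfy the triangle inequality, and an acyclic relation $R$ on $V$ with no pair $(s,r)$. Every arc $(i,j)$ with $j\notin\{i,r\}$ and $(j,i)\notin R$ is available, and $A$ is the set of these arcs. In a \textit{line instance} each vertex has a position in $\mathbb{R}$, and $c_{ij}$ is the distance between the positions.

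A \textit{solution} is a spanning arborescence $T\subseteq A$ rooted at $r$, together with entry times $d_j$, such that $T\cup R$ is acyclic and
\[
d_r=0,\qquad d_j-d_i\ge c_{ij}\quad\forall (i,j)\in T,\qquad d_t\ge d_s\quad\forall (s,t)\in R .
\]
For $(i,j)\in T$ we call $d_j-d_i$ the \textit{lag} of $j$. It is the travel time $c_{ij}$ plus the waiting time at $j$. The cost of a solution is the sum of all lags. In particular, the cost is at least $d_j$ for every $j$. Let $z^*$ be the minimum cost, and let $z_0$ be the optimum of the PCMCA on the same data. Then
\[
\mst\le z_0\le z^* ,
\]
and the price of waiting is $z^*/z_0$.

If all distances are positive, the acyclicity of $T\cup R$ follows from the other conditions, since $d$ increases strictly along $T$. The problem is then exactly that of \cite{chou}. It is convenient to let vertices share a position, and the next proposition shows that this is harmless.

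\begin{prop}
\label{prop-perturb}
If every cost changes by at most $\eta$, then $z^*$ and $z_0$ change by at most $n^2\eta$.
\end{prop}

\begin{proof}
This is clear for $z_0$. Given a solution $(T,d)$ for one of the two cost functions, let $\pi:V\to\{0,\dots,n-1\}$ be a topological numbering of $T\cup R$ with $\pi(r)=0$. Then $(T,d+\eta\pi)$ is a solution for the other, and each lag grows by at most $n\eta$.
\end{proof}

In the instances of Theorems \ref{thm-lower} and \ref{thm-hard}, moving the $k$-th vertex by $kn^{-4}$ makes all positions distinct and changes the optima by at most $1/n$. Both theorems therefore also hold for distinct points.

\subsection{A Lower Bound on the Price of Waiting}
\label{sec-lower}

Suppose that closely spaced points must be entered from left to right. Then either this takes about as long as traveling past them, or many of them are served from elsewhere.

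\begin{prop}
\label{prop-sweep}
Let $u_0,\dots,u_{k-1}$ be vertices of a line instance that $R$ orders in this way, with $u_i$ at position $y+i/g$. In a solution with $d_{u_{k-1}}-d_{u_0}\le\tau$, at least $k-\tau g$ of these vertices have their parent outside $\{u_0,\dots,u_{k-1}\}$.
\end{prop}

\begin{proof}
Put $\varphi(i)=i-g\,d_{u_i}$, and call $i$ a record if $\varphi(i)>\varphi(i')$ for all $i'<i$. The function $\varphi$ grows by at most $1$ in each step, and $\varphi(k-1)-\varphi(0)\ge k-1-\tau g$. Counting $i=0$, there are at least $k-\tau g$ records. If $u_{i'}$ is the parent of $u_i$, then $i'<i$ and $d_{u_i}-d_{u_{i'}}\ge(i-i')/g$. Hence $\varphi(i)\le\varphi(i')$, and $i$ is not a record.
\end{proof}

We now interleave such sequences at many speeds. Fix an integer $L\ge2$ and put
\[
Q=2^{L+3},\qquad g_j=2^{L+4-j}\quad(0\le j\le L).
\]
A \textit{cascade} has a vertex $v_{i,j}$ for each \textit{round} $i\in\{0,\dots,Q-1\}$ and each \textit{layer} $j\in\{0,\dots,L-1\}$. Up to a common translation, the position of $v_{i,j}$ is
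\[
2j+\frac{i \bmod g_j}{g_j}.
\]
The relation $R$ orders these $LQ$ vertices totally, first by round and then by layer. A \textit{sweep} of layer $j$ is a maximal set of rounds with the same value of $\lfloor i/g_j\rfloor$. Figure \ref{fig-cascade} shows the construction.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=0.95]
\draw[->] (-0.5,0) -- (7.6,0) node[right] {position};
\draw[->] (-0.5,0) -- (-0.5,3.5) node[above] {round};
\draw[->,thick] (0,0) -- (0.5,3.2);
\draw[->,thick] (2,0) -- (3,3.2);
\foreach \k in {0,1} {\draw[->,thick] (4,1.6*\k) -- (5,1.6*\k+1.6);}
\foreach \k in {0,1,2,3} {\draw[->,thick] (6,0.8*\k) -- (7,0.8*\k+0.8);}
\foreach \j in {0,1,2,3} {\node at (2*\j+0.5,-0.4) {layer \j};}
\end{tikzpicture}
\caption{The first four layers of a cascade. Each arrow is a sweep. The vertices must be entered from bottom to top.}
\label{fig-cascade}
\end{figure}

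Informally, serving layer $j$ cheaply makes time pass at a certain rate. At that rate, a sweep of layer $j+1$ is too old to serve the next sweep cheaply. Each sweep of layer $j+1$ must then serve itself, which doubles the rate. After $L$ doublings the elapsed time alone is of order $Q$.

\begin{prop}
\label{prop-cascade}
Let a line instance contain a cascade $Z$. In every solution of cost less than $Q/1024$, some vertex of $Z$ has its parent outside $Z$ and has lag less than $1/32$.
\end{prop}

\begin{proof}
Call a vertex \textit{expensive} if its lag is at least $1/32$. Assume that every vertex of $Z$ with a parent outside $Z$ is expensive. We show that the cost is at least $Q/1024$.

Let $D(i)$ be the entry time of $v_{i,0}$. For $0\le j\le L$, call round $i$ \textit{$j$-fast} if
\[
i\ge g_j/2\qquad\text{and}\qquad D(i)-D(i-g_j/2)<1/32 .
\]
No round is $0$-fast, because $g_0/2=Q$.

\medskip\noindent
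\textit{Step 1. If round $i$ is not $j$-fast and $v_{i,j}$ is not expensive, then the parent of $v_{i,j}$ is a vertex $v_{i',j}$ with $i-g_j/32<i'<i$.}

The parent belongs to $Z$ and lies at distance less than $1/32$. It is therefore some $v_{i',j}$ with $i'<i$. If $i'$ and $i$ are in the same sweep, the distance is $(i-i')/g_j$ and we are done. Otherwise $i-i'>31g_j/32$, so $i'+1\le i-g_j/2$. The parent is then entered no later than $D(i-g_j/2)$, and $v_{i,j}$ no earlier than $D(i)$. This makes round $i$ $j$-fast, a contradiction.

\medskip\noindent
\textit{Step 2. Let round $i$ be $(j+1)$-fast, and suppose that no round of $J=[i-g_{j+1}/2,\,i)$ is $j$-fast. Then the rounds of $J$ contain at least $g_j/16$ expensive vertices.}

The interval $J$ has $g_j/4$ rounds, so it contains a set $J'$ of $g_j/8$ consecutive rounds from one sweep of layer $j$. All vertices in these rounds are entered between $D(i-g_{j+1}/2)$ and $D(i)$, which differ by less than $1/32$. By Proposition \ref{prop-sweep}, at least $g_j/8-g_j/32$ vertices of $U=\{v_{k,j}:k\in J'\}$ have their parent outside $U$. By Step 1, each of them is expensive unless it is among the first $g_j/32$ vertices of $U$. This leaves at least $g_j/16$ expensive vertices.

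\medskip\noindent
\textit{Step 3. The number of $L$-fast rounds is at most $8$ times the number of expensive vertices.}

Let $i$ be $L$-fast and put $i_L=i$. Given a $(j+1)$-fast round $i_{j+1}$, choose a $j$-fast round $i_j\in[i_{j+1}-g_{j+1}/2,\,i_{j+1})$ if there is one. No round is $0$-fast, so this fails for some $j\ge0$, and Step 2 applies to $i_{j+1}$. Since $\sum_{k>j}g_k/2<g_j/2$, the $g_j/2$ rounds of $(i-g_j/2,\,i]$ contain at least $g_j/16$ expensive vertices. Here negative rounds are regarded as empty.

Take this interval for the last $L$-fast round. Then take the interval of the last $L$-fast round not yet covered, and continue. The chosen intervals are disjoint and cover all $L$-fast rounds, which proves Step 3.

\medskip
If at least $Q/4$ rounds are $L$-fast, there are at least $Q/32$ expensive vertices, and the cost is at least $Q/1024$. Otherwise, since $g_L/2=8$, at least $3Q/4-8\ge Q/2$ rounds $i\ge8$ satisfy $D(i)-D(i-8)\ge1/32$. At least $Q/16$ of them are congruent modulo $8$. Summing over these gives $D(Q-1)\ge Q/512$, and the cost is at least $D(Q-1)$.
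\end{proof}

\begin{thm}
\label{thm-lower}
For every sufficiently large $n$ there is a line instance with $n$ vertices in which $R$ is a total order and $z^*/z_0=\Omega(n/\log^2 n)$.
\end{thm}

\begin{proof}
Take the largest $L$ with $LQ<n$. Then $L\le\log n$ and $n\le3LQ$. The instance consists of the root at position $-1$, followed in the order by an untranslated cascade, followed by $n-1-LQ$ extra vertices at the position of the last cascade vertex. The only possible parent of a cascade vertex outside the cascade is the root, which is at distance at least $1$. Proposition \ref{prop-cascade} gives $z^*\ge Q/1024$.

Define an arborescence $T_0$ as follows. The vertices of round $0$ and the extra vertices are attached to their immediate predecessors in the order. The parent of $v_{i,j}$ is $v_{i-1,j}$ for $0<i<g_j$, and $v_{i-g_j,j}$ for $i\ge g_j$. All arcs go forward in the order, so $T_0$ is feasible for the PCMCA. Round $0$ costs $2L-1$, and the rest of each layer costs less than $1$. Hence $z_0\le c(T_0)\le3L$, and $z^*/z_0\ge Q/(3072L)=\Omega(n/\log^2n)$.
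\end{proof}

\subsection{Computational Complexity}
\label{sec-hard}

A cascade costs nothing if the flow has just reached copies of all its positions at the same instant. We use this to encode disjunctions. By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that {\sc 3-SAT} cannot be decided in time $2^{o(q)}$, where $q$ is the number of variables plus the number of clauses \cite{ipz}.

\begin{thm}
\label{thm-hard}
Let $\varepsilon>0$. On line instances, it is {\sc NP}-hard to approximate the optimum of the PCMCA-WT within a factor $n^{1-\varepsilon}$. Under the ETH, no polynomial-time algorithm approximates it within a factor $O(n/\log^{5+\varepsilon}n)$.
\end{thm}

\begin{proof}
Take a {\sc 3-SAT} formula with $q$ variables and clauses in total, and an integer $L$ with $2\le L\le q$ to be chosen later. Place the root at $-1$. The intervals $[2Lk,\,2Lk+2L-1)$ for $k=0,\dots,q$ are called \textit{sites}. They are at distance at least $1$ from each other and from the root. All distances in the instance will be at most $\Delta=2L(q+1)$. Positions within a site are measured from its left end.

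A \textit{feeder} in a site is the following set of new vertices. It has a \textit{head} at position $0$. For each depth $k=0,\dots,L+4$ it also has one vertex at each position
\[
2j+a/2^k\qquad(0\le j<L,\quad 0\le a<2^k).
\]
The vertices of depth $L+4$ are its \textit{leaves}. They occupy all positions of a cascade in the same site. A feeder has at most $4LQ$ vertices. We fill the sites as follows.
\begin{enumerate}
\item Each variable $x$ has a site with a cascade $Z_x$ and two feeders $Y_x$ and $Y_{\bar x}$.
\item Each clause $C$ has a site with a cascade $Z_C$ and a feeder $X_{C,\lambda}$ for each literal $\lambda$ of $C$.
\item The last site holds the \textit{separator}, which consists of vertices $s_0,\dots,s_{Q-1}$ with $s_i$ at position $i/Q$.
\end{enumerate}
The relation $R$ orders each cascade as before, and orders the separator from left to right. All vertices of the cascades $Z_C$ precede the separator, and the separator precedes all vertices of the cascades $Z_x$. Finally, all vertices of $Y_\lambda$ precede all vertices of each $X_{C,\lambda}$. We take the transitive closure, which is acyclic. The instance has $n=\Theta(qLQ)$ vertices.

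\medskip\noindent
\textit{If the formula is satisfiable, then $z^*=O(q^2L)$.}
A feeder whose head is entered at time $\tau$ can be completed as follows. Enter the vertices of depth $k$ at time $\tau+2L+1-2^{-k}$. Attach those of depth $0$ to the head. For $k\ge1$, attach the vertex of depth $k$ at $2j+a/2^k$ to the vertex of depth $k-1$ at $2j+\lfloor a/2\rfloor/2^{k-1}$. Its lag is $2^{-k}$, which is at least the distance. These lags sum to $2L^2+L(L+4)$, and all leaves are entered at the same time. The feeder can then \textit{serve} the cascade of its site at no cost: every cascade vertex is entered at that time, from the leaf at its own position.

Fix a satisfying assignment, and process the parts of the instance one after another in this order:
\begin{enumerate}
\item the feeders $Y_\lambda$ of the true literals;
\item for each clause $C$, one feeder $X_{C,\lambda}$ with $\lambda$ true, which serves $Z_C$;
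\item the separator, as a path with lags $1/Q$;
\item for each variable $x$, the feeder of its false literal, which serves $Z_x$;
\item the remaining feeders $X_{C,\lambda}$.
\end{enumerate}
Each head, and also $s_0$, is attached with lag $\Delta$ to the last vertex processed before it (initially the root). Times never decrease in the processing order, and all pairs of $T\cup R$ go forward in it. There are at most $3q$ feeders, so the cost is $O(q(\Delta+L^2))=O(q^2L)$.

\medskip\noindent
\textit{If $z^*<Q/1024$, then the formula is satisfiable.}
Take an optimal solution and put $\theta=d_{s_0}$. We have $d_{s_{Q-1}}>\theta+1/2$. Otherwise Proposition \ref{prop-sweep} would give $Q/2$ separator vertices with a parent outside their site, each with lag at least $1$. Thus the cascades $Z_C$ are entered no later than $\theta$, and the cascades $Z_x$ later than $\theta+1/2$.

Call a literal $\lambda$ \textit{early} if all vertices of $Y_\lambda$ are entered no later than $\theta$. By Proposition \ref{prop-cascade}, every cascade has a vertex with lag less than $1/32$ whose parent is outside the cascade. This parent lies in a feeder of the same site. For a clause $C$, it belongs to some $X_{C,\lambda}$ and is entered no later than $\theta$. Since $Y_\lambda$ precedes it, $\lambda$ is early. For a variable $x$, it belongs to $Y_x$ or $Y_{\bar x}$ and is entered later than $\theta$. So $x$ and $\bar x$ are not both early. We can therefore make all early literals true, and this satisfies every clause.

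\medskip
The optimal values in the satisfiable and unsatisfiable cases are separated by a factor
\begin{equation}
\label{eq-gap}
\Omega\!\left(\frac{Q}{q^2L}\right)=\Omega\!\left(\frac{n}{q^3L^2}\right).
\end{equation}
First take $L=\lceil(4/\varepsilon)\log q\rceil$. The reduction is polynomial and $n\ge q^{4/\varepsilon}$. For large $q$, the factor (\ref{eq-gap}) exceeds $n/q^4\ge n^{1-\varepsilon}$.

Next take $L=\lceil q/\log q\rceil$. Then $\log n=\Theta(L)$, $n=2^{o(q)}$ and $q=O(L\log L)$. The factor (\ref{eq-gap}) is $\Omega\big(n/(\log^5n\,(\log\log n)^3)\big)$. A polynomial-time algorithm with ratio $O(n/\log^{5+\varepsilon}n)$ would decide the formula in time $2^{o(q)}$.
\end{proof}

\section{An Approximation Algorithm}
\label{sec-alg}

In this section we match Theorem \ref{thm-lower}. The algorithm fixes any linear extension of $R$ and cuts it into blocks of equal length. It tries the same entry times on every block. For a suitable block length and offset, these times allow cheap parents in at least half of the blocks. The other blocks are treated recursively.

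\subsection{Reduction to Words}
\label{sec-words}

A \textit{word} is a sequence $y_1,\dots,y_N$ of points of $[0,1)$. A \textit{schedule} for it consists of times $0=d_0\le d_1\le\dots\le d_N$ and parents $p(i)\in\{0,\dots,i-1\}$ such that
\[
d_i-d_{p(i)}\ge
\begin{cases}
|y_i-y_{p(i)}|&\text{if }p(i)>0,\\
1&\text{if }p(i)=0.
\end{cases}
\]
Its cost is $\sum_i(d_i-d_{p(i)})$. Index $0$ stands for an earlier vertex at an unknown position. Two schedules can be concatenated by shifting the times of the second and identifying its index $0$ with the last index of the first. The costs then add. A word of length $1$ has a schedule of cost $1$, and a schedule restricts to every prefix without an increase in cost.

\begin{prop}
\label{prop-words}
From a metric instance one can compute in polynomial time a word of length $n-1$ such that every schedule of cost $z$ gives a solution of cost $3z\cdot\mst$.
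\end{prop}

\begin{proof}
The case $\mst=0$ is trivial. Otherwise, double a minimum spanning tree and shortcut it to a Hamiltonian path of length at most $2\,\mst$. Let $y(v)\in[0,1)$ be the length of this path up to $v$, divided by $3\,\mst$. The triangle inequality gives $c_{uv}\le3\,\mst\cdot|y(u)-y(v)|$.

Let $r=v_0,v_1,\dots,v_{n-1}$ be a linear extension of $R$, and put $y_i=y(v_i)$. Given a schedule, attach $v_i$ to $v_{p(i)}$ and multiply all times by $3\,\mst$. Every lag is at least the length of its arc. All arcs go forward in the linear extension and times do not decrease along it, so this is a solution.
\end{proof}

\subsection{Missing Letters}
\label{sec-letters}

We need to know that, at most scales, a stretch of a word contains few letters that were absent shortly before. The proof telescopes a potential over the scales. This method underlies the local repetition lemma of Feige, Koren and Tennenholtz \cite{fkt} and the regularity lemma for words of Axenovich, Person and Puzynina \cite{app}. Those results compare letter frequencies. We use concave powers as potentials, because they react strongly when a frequency drops to zero.

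Consider a cyclic sequence of length $N=2^s$ over an alphabet of $k$ letters. Let $u\le N/4$ be a power of two, and let $W_1,W_2,W_3,W_4$ be consecutive intervals of $u$ indices, the first starting at index $z$. Write $m(u,z)$ for the fraction of the indices in $W_3$ whose letter does not occur in $W_1$.

\begin{prop}
\label{prop-letters}
With $z$ uniformly distributed, and sums taken over all such $u$,
\[
\sum_u\Pr[m(u,z)>0]\le8k,\qquad\sum_u\E\big[m(u,z)^{3/4}\big]\le100\,k^{1/4}.
\]
\end{prop}

\begin{proof}
Let $\beta\in\{0,3/4\}$, and put $f(p)=p^\beta$ for $p>0$ and $f(0)=0$. This function is nondecreasing, concave and subadditive. Fix a letter $a$, with frequency $\pi_a$ in the whole sequence. Let $\Phi(u)$ be the expectation of $f$ at the frequency of $a$ in a random interval of $u$ indices. By concavity, $0\le\Phi(u)\le f(\pi_a)$.

Let $p_1,\dots,p_4$ be the frequencies of $a$ in $W_1,\dots,W_4$, and let $\bar p$ be their mean. Then
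\[
\Phi(4u)-\Phi(u)=\E\Big[f(\bar p)-\frac14\sum_{i=1}^4f(p_i)\Big].
\]
The expression in brackets is never negative. If $p_1=0$, concavity gives $\frac14\sum_if(p_i)\le\frac34f(4\bar p/3)=(3/4)^{1-\beta}f(\bar p)$. Since $\bar p\ge p_3/4$, the expression is then at least $\gamma f(p_3)$, where
\[
\gamma=4^{-\beta}\big(1-(3/4)^{1-\beta}\big).
\]
The sum of $\Phi(4u)-\Phi(u)$ over $u$ is at most $\Phi(N)+\Phi(N/2)$. Therefore
\[
\sum_u\E\big[f(p_3)\mathbf 1_{p_1=0}\big]\le\frac2\gamma f(\pi_a).
\]
Now $m(u,z)$ is the sum of $p_3\mathbf 1_{p_1=0}$ over all letters. By subadditivity and concavity,
\[
\sum_u\E\big[f(m(u,z))\big]\le\frac2\gamma\sum_af(\pi_a)\le\frac2\gamma\,k^{1-\beta}.
\]
Finally, $2/\gamma=8$ for $\beta=0$, and $2/\gamma<100$ for $\beta=3/4$.
\end{proof}

\subsection{A Schedule for One Block}
\label{sec-block}

Let $K=2^\kappa$ with $\kappa\ge1$. A \textit{block} is a word of length $b=2^t$, where $t\ge5\kappa+1$. Divide its indices into the \textit{phases}
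\[
I_j=(b/2^{j+1},\,b/2^j]\quad(0\le j<2\kappa),\qquad I_{2\kappa}=[1,\,b/K^2].
\]
Thus $I_{2\kappa}$ comes first and $I_0$ comes last. The times do not depend on the content of the block. We set $d_1=1$ and
\[
d_i-d_{i-1}=\sigma_j:=\frac{8\cdot4^j}{Kb}\qquad\text{for }i\in I_j,\ i\ge2 .
\]

For $j<2\kappa$ put $\ell_j=\max\{0,\kappa-j\}$. For each \textit{level} $\ell$ with $\ell_j\le\ell\le2\kappa$, divide $I_j$ into consecutive \textit{$(j,\ell)$-windows} of length
\begin{equation}
\label{eq-u}
u=2^{-\ell}/\sigma_j=b\,2^{\kappa-\ell-2j-3}.
\end{equation}
This is an integer because $t\ge5\kappa+1$. The number of $(j,\ell)$-windows is $2^{\ell+j-\kappa+2}\ge4$. For such a window $W$, let $W^-$ be $W$ shifted back by $2u$ indices. Since $2u\le|I_j|/2\le|I_{j+1}|$, we have $W^-\subseteq I_{j+1}\cup I_j$. If $i\in W$ and $i'\in W^-$, then $u<i-i'<3u$, and each step between them takes time $\sigma_j$ or $4\sigma_j$. Hence
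\begin{equation}
\label{eq-lag}
2^{-\ell}\le d_i-d_{i'}\le12\cdot2^{-\ell}.
\end{equation}

An \textit{$\ell$-cell} is one of the $2^\ell$ dyadic intervals of length $2^{-\ell}$ in $[0,1)$. Call $i\in W$ an \textit{$\ell$-orphan} if no $i'\in W^-$ has $y_{i'}$ in the same $\ell$-cell as $y_i$. Let $m(W)$ be the fraction of $\ell$-orphans in $W$, and put
\begin{equation}
\label{eq-Y}
\Psi=\sum_{j=0}^{2\kappa-1}\ \sum_{\ell=\ell_j}^{2\kappa}\ \sum_{(j,\ell)\text{-windows }W}2^{\kappa-2\ell-2j-3}\,m(W).
\end{equation}
By (\ref{eq-u}), $b\Psi$ is the sum of $2^{-\ell}$ over all pairs $(i,\ell)$ for which $i$ is an $\ell$-orphan. The block is \textit{good} if both of the following hold:
\begin{enumerate}
\item[(a)] for each $j<2\kappa$, the phase $I_j$ contains no $\ell_j$-orphan;
\item[(b)] $\Psi\le256/K^2$.
\end{enumerate}

\begin{prop}
\label{prop-block}
A good block has a schedule of cost $O(b/K^2)$, which can be computed in polynomial time.
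\end{prop}

\begin{proof}
The number $u_0=1/\sigma_{2\kappa}=b/(8K^3)$ is an integer. Give $i\in I_{2\kappa}$ the parent $\max\{0,i-u_0\}$. Its lag is between $1$ and $2$, so this phase costs at most $2b/K^2$.

Now let $i\in I_j$ with $j<2\kappa$. By (a) there is a largest level $\ell$ at which $i$ is not an orphan. Let $W$ be the $(j,\ell)$-window of $i$, and choose as parent an index of $W^-$ in the same $\ell$-cell. By (\ref{eq-lag}) this is allowed, and the lag is at most $12\cdot2^{-\ell}$. If $\ell=2\kappa$, this is $12/K^2$. Otherwise $i$ is an $(\ell+1)$-orphan, and its lag is at most $24$ times its contribution to $b\Psi$. The total cost is at most $14b/K^2+24b\Psi$, which is $O(b/K^2)$ by (b).
\end{proof}

\subsection{Choosing the Blocks}
\label{sec-choice}

Consider a word of length $N=2^s$, where $s$ is at least a sufficiently large constant $s_0$. Put $h=\lfloor s/10\rfloor$, and let $K=2^\kappa$ be the largest power of two with $K\le h/256$. Then $K=\Theta(s)$. We take $s_0$ so large that $\kappa\ge1$ and $s-2h\ge5\kappa+1$.

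\begin{prop}
\label{prop-good}
Choose $t$ uniformly from $\{s-2h,\dots,s-h-1\}$, and independently choose an index $z$ uniformly. The block of length $2^t$ that starts at $z$, read cyclically, is good with probability at least $1/2$.
\end{prop}

\begin{proof}
The number of $(j,\ell)$-windows does not depend on $t$. Fix $j$, $\ell$ and $a$, and let $W$ be the $a$-th of them. By (\ref{eq-u}), its length is uniformly distributed over $h$ distinct powers of two, all at most $N/4$. Given $t$, its starting index in the cyclic word is uniform. We apply Proposition \ref{prop-letters} with the $\ell$-cells as letters, $W_1=W^-$ and $W_3=W$. It gives
\begin{equation}
\label{eq-window}
\Pr[m(W)>0]\le\frac{8\cdot2^\ell}{h},\qquad\E\big[m(W)^{3/4}\big]\le\frac{100\cdot2^{\ell/4}}{h}.
\end{equation}

There is only one $0$-cell, so (a) can fail only in a phase $j<\kappa$. Such a phase has four windows at level $\ell_j=\kappa-j$. The probability that (a) fails is therefore at most
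\[
\sum_{j=0}^{\kappa-1}4\cdot\frac{8\cdot2^{\kappa-j}}{h}\le\frac{64K}{h}\le\frac14 .
\]

For (b), apply the subadditivity of $p\mapsto p^{3/4}$ to (\ref{eq-Y}), and then use (\ref{eq-window}):
\begin{align*}
\E\big[\Psi^{3/4}\big]
&\le\sum_{j,\ell}2^{\ell+j-\kappa+2}\cdot2^{\frac34(\kappa-2\ell-2j-3)}\cdot\frac{100\cdot2^{\ell/4}}{h}\\
&\le\frac{100}{h}\sum_{j\ge0}\ \sum_{\ell\ge\kappa-j}2^{-(\kappa+\ell+2j)/4}\\
&=\frac{100}{h\sqrt K}\,\big(1-2^{-1/4}\big)^{-2}
\ \le\ \frac{4000}{h\sqrt K}\ \le\ 16K^{-3/2}.
\end{align*}
If (b) fails, then $\Psi^{3/4}>64K^{-3/2}$. By Markov's inequality this has probability at most $1/4$.
\end{proof}

\begin{thm}
\label{thm-upper}
There is a deterministic polynomial-time algorithm that finds, for every metric instance of the PCMCA-WT, a solution of cost $O(n/\log^2n)\cdot\mst$. In particular, it is an $O(n/\log^2n)$-approximation algorithm, and the worst-case price of waiting on metric instances is $\Theta(n/\log^2n)$.
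\end{thm}

\begin{proof}
We first schedule words of length $N=2^s$. If $s<s_0$, we concatenate $N$ schedules of length $1$, at cost $N$.

Let $s\ge s_0$. For each $t$, the blocks of length $b=2^t$ whose starting indices lie in one residue class modulo $b$ partition the cyclic word. By Proposition \ref{prop-good} and averaging, there are a value $t\in\{s-2h,\dots,s-h-1\}$ and a residue class for which at least half of these blocks are good. We find them by enumeration. At most one block wraps around the end of the word. We treat its $b\le2^{-h}N$ indices as separate words of length $1$. Of the other blocks, we schedule the good ones by Proposition \ref{prop-block} and the rest recursively. We then concatenate all these schedules in the order of the word.

Let $F(s)$ be the supremum of the resulting cost per index over words of length $2^s$. The recursive calls cover at most half of the word, and $t\ge0.8s$. Both $1/K^2$ and $2^{-h}$ are $O(1/s^2)$. So there is a constant $C_1$ with
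\[
F(s)\le\frac{C_1}{s^2}+\frac12\max_{0.8s\le t<s}F(t)\qquad(s\ge s_0).
\]
Put $C_2=\max\{s_0^2,5C_1\}$. Since $C_1+C_2/(2\cdot0.8^2)\le C_2$, induction gives $F(s)\le C_2/s^2$ for all $s\ge1$. Each call tests at most $sN$ blocks. The calls at one depth of the recursion concern disjoint subwords, and the depth is at most $s$. The running time is therefore polynomial in $N$.

Finally, take the word of Proposition \ref{prop-words} and extend it arbitrarily to a length $2^s$ with $n\le2^s<2n$. Schedule it, and restrict the schedule to the original indices. The cost is $O(n/\log^2n)$, which gives the required solution. The remaining statements follow from $\mst\le z_0\le z^*$ and Theorem \ref{thm-lower}.
\end{proof}

\section{Linear Relaxations of the MILP Models}
\label{sec-lp}

We recall the \textit{Distance-Accumulation} (DA) model of \cite{chou}. Let $V_j=\{i\in V:(j,i)\notin R\}$. Let $\mathcal X$ be the set of vectors $x\in[0,1]^A$ that give total weight $1$ to the arcs entering each vertex other than $r$, and that satisfy
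\begin{equation}
\label{eq-cut}
\sum_{(i,k)\in A:\ i\in V_j\setminus S,\ k\in S}x_{ik}\ge1\qquad\text{whenever } j\in S\subseteq V_j\setminus\{r\}.
\end{equation}
The set $\mathcal X$ is convex and contains the incidence vector $\chi^T$ of every arborescence $T$ that is feasible for the PCMCA. The linear relaxation of the DA model is
\begin{align}
\text{minimize}\quad&\sum_{(i,j)\in A}c_{ij}x_{ij}+\sum_{j\in V}w_j\notag\\
\text{subject to}\quad&d_j-d_i\ge c_{ij}x_{ij}-M(1-x_{ij})&&\forall(i,j)\in A\label{eq-d}\\
&w_j\ge d_j-d_i-c_{ij}x_{ij}-M(1-x_{ij})&&\forall(i,j)\in A\label{eq-w}\\
&d_t\ge d_s&&\forall(s,t)\in R\notag\\
&x\in\mathcal X,\quad d_r=0,\quad d,w\ge0.\notag
\end{align}
Here $M$ is the cost of a heuristic Hamiltonian path from $r$ that respects $R$. The \textit{Multi-Commodity Flow} (MCF) model replaces (\ref{eq-cut}) by a unit flow from $r$ to each $j$ within $V_j$, with capacities $x$. By the max-flow min-cut theorem, the two linear programs have the same value, which we denote by $z_{LR}$.

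\begin{thm}
\label{thm-gap}
The worst-case integrality gap $z^*/z_{LR}$ of the DA and MCF models on metric instances with $n$ vertices is $\Theta(n/\log^2n)$.
\end{thm}

\begin{proof}
Let $x\in\mathcal X$, and let $S\subseteq V\setminus\{r\}$ contain a vertex $j$. Inequality (\ref{eq-cut}) for $S\cap V_j$ shows that the arcs entering $S$ have total weight at least $1$. By Edmonds' theorem \cite{edmonds}, a nonnegative vector with this property and unit in-degrees is a convex combination of spanning arborescences. Hence $z_{LR}\ge\mst$, and the upper bound follows from Theorem \ref{thm-upper}.

For the lower bound, take the instance and the arborescence $T_0$ from the proof of Theorem \ref{thm-lower}. Only one Hamiltonian path $H$ respects $R$. Its arcs entering cascade vertices have length at least $1$, so $M=c(H)\ge LQ$. Put
\[
\alpha=4L/M\le1/2,\qquad x=(1-\alpha)\chi^{T_0}+\alpha\chi^H\in\mathcal X,\qquad w=0 .
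\]
Give the root time $0$, give $v_{0,j}$ time $2j+1$, and give every other vertex time $2L$. These times respect $R$.

The arcs common to $T_0$ and $H$ are those entering round $0$ or an extra vertex. On them $x_{ij}=1$ and $d_j-d_i=c_{ij}$, so (\ref{eq-d}) and (\ref{eq-w}) hold. On every other arc $M(1-x_{ij})\ge M\alpha=4L$, while $c_{ij}$ and $|d_j-d_i|$ are at most $2L$. So (\ref{eq-d}) and (\ref{eq-w}) hold there too. Thus $z_{LR}\le c(T_0)+\alpha M\le7L$, whereas $z^*\ge Q/1024$. The ratio is $\Omega(Q/L)=\Omega(n/\log^2n)$.
\end{proof}

Theorem \ref{thm-hard} also limits what other models can achieve. Unless $\text{\sc P}=\text{\sc NP}$, no relaxation whose value can be computed in polynomial time has integrality gap at most $n^{1-\varepsilon}$ on all line instances.

\section{Conclusions}
\label{sec-concl}

In a metric, precedence constraints on ancestors raise the cost of a spanning tree by a factor $O(\log n)$, as the greedy bound of \cite{imase} shows. The same constraints on entry times can raise it by a factor $\Theta(n/\log^2n)$, and the line is already a worst case. On the line the optimum is also {\sc NP}-hard to approximate within $n^{1-\varepsilon}$. These are worst-case statements. The constants in Theorem \ref{thm-upper} are large, and we make no claim about the practical value of the algorithm.

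Two questions remain open. Under the ETH, the best polynomial-time ratio for metric instances lies between $n/\log^{5+o(1)}n$ and $O(n/\log^2n)$, and we do not know the right power of the logarithm. Also, Theorem \ref{thm-lower} uses a total order, but the reduction in Theorem \ref{thm-hard} does not. For total orders the PCMCA is solved by attaching each vertex to its nearest predecessor, while the approximability of the PCMCA-WT is unknown.

\end{document}
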